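# Brake Harder! The Sharp Trade-off Between Stiffness and Accuracy in Conformal Equilibrium Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal equilibrium matching (CEqM) fits a field $m\nabla E$, with a positive gain $m$, to the optimal field of equilibrium matching. An exact fit is impossible when the target violates the Frobenius condition, but the cost of this obstruction has not been quantified. We determine it for smooth targets of polynomial growth and positive, rapidly decaying input densities. If the condition fails at one point, the smallest excess loss of an $L$-Lipschitz conformal field is $\Theta(1/L)$ as $L\to\infty$. More precisely, every such field errs by more than $\varepsilon$ with probability $\Omega(1/(\varepsilon L))$, for all $\varepsilon$ between $L^{-1/2}$ and a constant, and one model attains this bound for all $\varepsilon$ at once. The best mean absolute error is therefore $\Theta(\log L/L)$. On a given compact set where the target has a strict Lyapunov function, the same model can follow every target trajectory to within $O(\log L/L)$. The loss bounds apply to almost every Gaussian mixture in dimension at least three. For an explicit family of data, the relative loss is $\Omega(1/L)$ uniformly in the dimension.

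## I. Introduction

Equilibrium matching (EqM) [2] generates samples by following one time-invariant vector field. An implicit model predicts that field directly. An explicit model, EqM-E, predicts an energy and differentiates it. Querol, Hayashi and Nagahara [1] proved that EqM-E has a positive approximation gap whenever the optimal field is not a gradient. Their remedy, CEqM, multiplies the gradient by a learned gain, which they describe as a brake.

Conformal fields are also constrained: they satisfy the Frobenius integrability condition [1, App. F]. For this reason [1] suggests richer factorizations. However, a pointwise constraint on a Jacobian need not produce a gap in the loss. How much can a richer factorization gain?

We show that the answer depends on the Lipschitz constant $L$ of the field, which we call its *stiffness*. Without a limit on $L$, there is no gap. With a limit, the gap and the distribution of the error obey sharp laws.

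Our contributions hold under the regularity assumptions of Appendix A, for targets that violate the Frobenius condition somewhere.

1. **A lower bound at each scale.** Every $L$-Lipschitz conformal field has error above $\varepsilon$ with probability at least $c/(\varepsilon L)$, for $L^{-1/2}\le\varepsilon\le\varepsilon_0$ (Proposition 1).
2. **A matching construction.** One conformal field attains this order for all $\varepsilon$ simultaneously (Proposition 4). This gives the optimal rate in every $L^p$ with $1\le p<\infty$.
3. **A guarantee for the flow.** On a compact set with a strict Lyapunov function, this field can also be made to track the target flow to within $O(\log L/L)$. The rate is optimal up to the logarithm when the obstruction lies in the interior of that set (Proposition 5).
4. **A limit of the known step-size rule.** If the descent condition of [1] certifies a step $\eta$ on a ball around the obstruction, the excess loss is $\Omega(\sqrt\eta)$ (Proposition 2). Our models descend their energy at step $\eta$ with excess loss $O(\eta)$.

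## II. Related Work

### A. Noise-Unconditional Fields

Sahraee-Ardakan et al. [3] write the optimal noise-unconditional field as a rescaled gradient plus correction terms. The closest work is [1]. It characterizes conformal fields locally and proves a positive gap for plain gradients. It gives neither a lower bound nor an approximation rate for the conformal loss.

### B. Exact Gradient Structures

Away from equilibria, a field with a strict Lyapunov function is a gradient for some Riemannian metric [4]. Briane and Milton [5] study exact representation with a scalar factor under the Frobenius condition. We study approximation when that condition fails.

### C. Approximate Integrability

Alberti [6] proved that a vector field agrees with a gradient outside a set of small measure, using affine corrections on successively finer cells. This already suggests that an unrestricted gain leaves no gap. Balogh [7] and Alberti, Massaccesi and Merlo [8] obtain sharp regularity thresholds for one surface to be tangent to a non-integrable distribution on a large set. Our problem concerns all level sets of a function together, with approximate tangency and a Lipschitz budget.

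We borrow three standard ideas: closed transversals as an obstruction to a first integral (see [9] for background), the $r\times\dots\times r\times r^2$ boxes of sub-Riemannian geometry [10], and random hierarchical partitions [11].

## III. Preliminaries

### A. Equilibrium Matching

Let $x\in\mathbb R^D$ be a data sample, $\epsilon$ standard Gaussian noise, and $\gamma$ uniform on $[0,1]$, all independent. The input $z=\gamma x+(1-\gamma)\epsilon$ has density $q$. For a schedule $c(\gamma)$, the optimal field is
$$F(z)=\mathbb E[c(\gamma)(\epsilon-x)\mid z].$$
A model $G$ has excess loss $\frac12\mathbb E_q|G-F|^2$. We study
$$\Delta_p(L)=\inf\big\{\mathbb E_q|G-F|^p:\ G=m\nabla E,\ m>0,\ \operatorname{Lip}(G)\le L\big\}.$$
With $\alpha=F\cdot dz$, the Frobenius condition reads $\alpha\wedge d\alpha=0$.

### B. Stiffness and Step Size

Stiffness does not depend on how $G$ is split into gain and energy. It also certifies descent. If $G(x)\ne0$ and $0\le s<1/L$, then
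$$G(x-sG(x))\cdot G(x)\ge(1-sL)|G(x)|^2>0.$$
Since $m>0$, the update $x\mapsto x-\eta G(x)$ strictly decreases $E$ whenever $0<\eta\le1/L$. The condition in [1, Prop. 7] is instead $\eta\le1/(m_{\max}\operatorname{Lip}(\nabla E))$.

## IV. Why a Gentle Brake Falls Short: Errors Appear at Every Scale

Near a point where $\alpha\wedge d\alpha\ne0$, take a small cylinder of radius $r$. A curve on it that stays orthogonal to $F$ is a helix, with a drift of order $r^2$ per turn. A level curve of an accurate energy must instead close up.

The model has to make errors that cancel the drift, and the Lipschitz bound spreads these errors over an area of order $r^2/L$. The relevant band of the cylinder has area of order $r^3$. Errors of size at least $cr$ therefore occupy a fraction at least $c/(rL)$ of it. Appendix B gives the proof, including the treatment of points where the model vanishes or reverses direction.

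## V. Rank, Then Smooth: An Optimal Conformal Model

### A. Formulation: Separating Order From Regularity

The gain can correct the length of $\nabla E$, so what matters is how $E$ orders points. We build that order first. A cell of diameter $r$ is cut by planes with spacing of order $r^2$, whose normals are within $2r$ of $F$. The pieces are ranked lexicographically and cut again. Fine cuts are numerous, but they are nearly orthogonal to $F$ and cause little error.

We then smooth the signed distances to all sublevel sets of the ranking and define $E$ implicitly from them. This gives a conformal field whose stiffness is independent of the number of cells (Appendices C and D).

### B. What This Means for Richer Factorizations

Table I gives the resulting rates. A richer factorization can improve on the best CEqM loss by at most $O(1/L)$, and the implicit model achieves an improvement of that order.

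**Table I.** Best excess loss under (A1)–(A3), as $L\to\infty$.

| Model | Constraint | Excess loss |
|---|---|---|
| EqM-E | none | at least a constant [1, Prop. 3] |
| CEqM | $m_{\max}\operatorname{Lip}(\nabla E)\le L$ | $\Omega(L^{-1/2})$ |
| CEqM | $\operatorname{Lip}(m\nabla E)\le L$ | $\Theta(L^{-1})$ |
| Implicit EqM | $\operatorname{Lip}(G)\le L$ | $O(L^{-j})$ for every $j$ |

The last row follows by cutting off $F$ at radius $L^a$, for a small $a>0$.

### C. Sampling

A small loss does not prevent a sampler from stalling on a thin set. Appendix E rules this out on a given compact set where $F\cdot\nabla V>0$ for some function $V$. This includes any positive definite matrix gain times $\nabla V$, away from critical points. On such a set, a scalar gain reproduces every trajectory to within $O(\log L/L)$.

## VI. Examples

For data $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, the Frobenius condition fails exactly when $\Sigma$ has at least three distinct eigenvalues. It also fails for almost every Gaussian mixture in dimension $D\ge3$. Both facts hold for every nonzero, nonnegative continuous schedule (Proposition 6).

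High dimension need not remove the obstruction. For an explicit scale mixture and the truncated schedule of [1], every conformal field with Lipschitz constant at most $L$, where $L\ge1$, has excess loss at least $cD/L$. The constant $c$ does not depend on $D$ (Proposition 7).

## VII. Conclusion

For regular non-integrable targets, a scalar gain costs exactly order $1/L$ in the regression loss. The upper bounds concern representation. Their constants depend on the target and the dimension, and they do not address network size or training. The tracking result concerns the continuous flow on a compact set without equilibria. We do not determine whether its logarithm is necessary, or whether the $\sqrt\eta$ lower bound is attained.

## Appendix A. Notation and Assumptions

A field is *conformal* if it equals $m\nabla E$ with $E\in C^2$, $m\in C^1$ and $m>0$. The pairs we construct are $C^\infty$. Positive constants $c,C$ may change from line to line. They may depend on the dimension, target, density and fixed regions, but never on the model or on $L,\varepsilon,w$. The schedule is always written with its argument.

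- **(A1)** $F$ is $C^\infty$, and $F$ and its Jacobian grow at most polynomially.
- **(A2)** $q$ is a continuous, positive probability density that decays faster than every power of $|z|$.
- **(A3)** $\alpha\wedge d\alpha\ne0$ at some point $z_0$. In particular, $D\ge3$.

Appendices B–E do not require $F$ to come from EqM.

## Appendix B. The Irreducible Error at a Given Stiffness

**Lemma 1 (One cylinder).** *Let $0<r\le1$ and $\ell\ge r^{-2}$. Give $Z=(\mathbb R/2\pi r\mathbb Z)\times(-10r^2,10r^2)$ flat coordinates $(s,h)$. Let $\omega=A\,ds+B\,dh=m\,dE$, with $m>0$ and $E\in C^2(Z)$. If $g$ is $\ell$-Lipschitz and $g\ge|\omega-dh-\frac r2ds|$, then*
$$\operatorname{area}\{g>r/20\}\ge\frac{r^2}{50\ell}.$$

*Proof.* **Covering the large errors.** Take a maximal $1/(4\ell)$-separated subset of $W=\{g\ge1/4,\ |h|\le9r^2\}$, and let $N$ be its size. The open discs of radius $1/(8\ell)$ about its points are disjoint, lie in $Z$, and have $g>1/8$. If $N\ge r^2\ell/2$, their area is at least $\pi r^2/(128\ell)$, and we are done.

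Otherwise, the closed discs of radius $1/(4\ell)$ cover $W$ and have total diameter below $r^2/4$. Some vertical segment misses all of them. Call it $S=\{s=0,\ |h|\le9r^2\}$. On $S$ we have $B\ge3/4$, so $E$ is strictly increasing.

**Following a level curve.** By Sard's theorem, some point of $S$ with $|h|\le r^2$ lies on a regular level set of $E$. Follow that level curve in the direction $(B,-A)$ until it returns to $S$ or reaches $|h|=9r^2$. One of these occurs, because a regular level curve that remains in a compact set is closed.

The curve crosses $S$ only with $s$ increasing, so $0\le\Delta s\le2\pi r$. If it returns to $S$, it returns to its starting point, with $\Delta h=0$ and $\Delta s=2\pi r$. Otherwise $|\Delta h|\ge8r^2$. In both cases,
$$\big|\Delta h+\tfrac r2\Delta s\big|\ge\pi r^2 .$$

Whenever the curve meets a covering disc, skip to its last visit to that disc. Each disc is used at most once, so the jumps have total length at most $r^2/4$. On the remaining arcs $\Gamma$ we have $g<1/4$, and $s$ increases. Hence
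$$\int_\Gamma ds\le7r,\qquad\Big|\int_\Gamma\big(dh+\tfrac r2ds\big)\Big|\ge\tfrac52r^2 .$$
Along $\Gamma$ we have $|dh/ds+r/2|=|A-rB/2|/B\le2g$. Therefore
$$\int_{\Gamma\cap\{g>r/10\}}g\,ds\ge\tfrac54r^2-\tfrac7{10}r^2\ge\tfrac12r^2 .$$

**Thickening the curve.** About each $\zeta\in\Gamma$ with $g(\zeta)>r/10$, take the open vertical segment of half-length $g(\zeta)/(2\ell)$. On it $r/20<g<3/8$, so $E$ is strictly increasing there. The segments are pairwise disjoint, because their centers have equal energy. By Fubini's theorem, they cover an area of at least $r^2/(2\ell)$. ∎

**Proposition 1 (Lower bound at each scale).** *Let $F$ be smooth near $z_0$ and satisfy (A3), and let $U$ be a neighborhood of $z_0$. There are $c,\varepsilon_0>0$ such that every $L$-Lipschitz conformal field $G$ satisfies*
$$\operatorname{vol}\{z\in U:|G-F|>\varepsilon\}\ge\frac{c}{\varepsilon L}\qquad\text{for }L^{-1/2}\le\varepsilon\le\varepsilon_0 .$$

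*Proof.* Take $\varepsilon_0\le1$, so that $L\ge1$ and $\varepsilon L\ge1$.

**A normal form.** Choose a three-dimensional subspace on which $(\alpha\wedge d\alpha)(z_0)\ne0$. Index its parallel slices by $t\in\mathbb R^{D-3}$. Near $z_0$, straighten a nonvanishing vector field that is tangent to the slices and annihilated by $\alpha$, keeping $t$ as a coordinate.

In the resulting coordinates, $\alpha$ restricts on each slice to $a\,du_3+b\,du_1$, and we may assume $a>0$. Condition (A3) says that $\partial_{u_2}(b/a)\ne0$. Use $-b/a$ as the new $u_2$, and then replace $u_3$ by $u_3-u_1u_2/2$. The restriction becomes $a\alpha_0$, where
$$\alpha_0=du_3+\tfrac12(u_1du_2-u_2du_1).$$

Fix a small compact coordinate box in $U$. If $|G-F|>1$ throughout the box, the claim holds. Otherwise $|G|\le CL$ there. Let $\omega_t$ be the restriction of $a^{-1}G\cdot dz$ to slice $t$. It is a positive multiple of $dE$. The function $e=|\omega_t-\alpha_0|$ is $CL$-Lipschitz and is at most $C|G-F|$.

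**Averaging cylinders.** The affine maps
$$T_p(u)=p+u-\tfrac12(p_1u_2-p_2u_1)e_3$$
preserve $\alpha_0$. For fixed $u$, the map $p\mapsto T_p(u)$ preserves volume. Embed $Z$ by $(s,h)\mapsto(r\cos(s/r),r\sin(s/r),h)$. Then $\alpha_0$ restricts to $dh+\frac r2ds$.

For $(p,t)$ in a fixed smaller box and small $r$, the cylinder $T_p(Z)$ stays in the chart. A constant multiple $g$ of $e\circ T_p$ bounds $|T_p^*\omega_t-\alpha_0|$ on $Z$. For some $C_1\ge1$, this $g$ is $C_1L$-Lipschitz and is at most $C_1|G-F|$.

Apply Lemma 1 with $r=20C_1\varepsilon$ and $\ell=C_1L\ge r^{-2}$. On each cylinder, the set where $|G-F|>\varepsilon$ has area at least $cr^2/L$. Integrating over $(p,t)$ gives
$$cr^2/L\le\operatorname{area}(Z)\,\operatorname{vol}\{z\in U:|G-F|>\varepsilon\}.$$
Since $\operatorname{area}(Z)=40\pi r^3$, the claim follows. ∎

**Proposition 2 (The step-size rule of [1]).** *Assume (A1)–(A3), and fix a ball $U$ about $z_0$. Suppose that $\nabla E$ is $L_E$-Lipschitz and $0<m\le m_{\max}$ on $U$. If $0<\eta\le\min\{1,1/(L_Em_{\max})\}$, then $\mathbb E_q|m\nabla E-F|^2\ge c\sqrt\eta$.*

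*Proof.* Put $G=m\nabla E$ and $\ell=1/\eta$. Rescale the pair so that $m\le1$ and $\nabla E$ is $\ell$-Lipschitz on $U$.

If $\sup_U|\nabla E|\ge C_0\ell$, the direction of $G$ varies by at most $C/C_0$ on $U$. By (A3), the direction of $F$ is not constant near $z_0$. For a large fixed $C_0$, the loss is then at least a constant.

Otherwise, fix a small $r$ and consider the loops $\Gamma(s)$ corresponding to $T_p(\{h=0\})$. Their first two derivatives are uniformly bounded, and $F\cdot\Gamma'\ge c_0>0$. The function $f=\nabla E(\Gamma)\cdot\Gamma'$ is $C\ell$-Lipschitz and has integral zero.

Let $\beta$ be the measure of the set of $s$ where $|(G-F)\cdot\Gamma'|>c_0/2$. Outside this set $f\ge c_0/2$, because $m\le1$. If $\beta\le\pi r$, then $f\ge-C\ell\beta$ everywhere, so
$$0=\oint f\,ds\ge\pi rc_0/2-C\ell\beta^2 .$$
Thus $\beta\ge c\ell^{-1/2}$ on every loop. Average over $(p,t)$ as above, and use that $q$ is bounded below on $U$. ∎

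## Appendix C. From a Ranking to a Conformal Field

A *ranking* is a surjection $I:\mathbb R^D\to\{1,\dots,N\}$ with $N\ge2$. Given a point $x$ and a unit vector $\nu$, call $y$ *misplaced* if either

- $I(y)\le I(x)$ and $\nu\cdot(y-x)>0$, or
- $I(y)>I(x)$ and $\nu\cdot(y-x)<0$.

Let $b(R)$ be the supremum of $|\nu\cdot(y-x)|$ over misplaced $y$ with $|y-x|\le R$, where $\sup\emptyset=0$.

For $w>0$, let $K$ be the probability density proportional to $\exp(-\sqrt{1+|y|^2/w^2})$. It is even and satisfies $|\nabla K|\le K/w$. Let $Y$ have density $K$.

**Lemma 2 (Smoothing a ranking).** *For every ranking and every $w>0$, there is a smooth conformal field $n$ with $|n|\le1$ and $\operatorname{Lip}(n)\le2/w$ such that, whenever $I(x)<N$ and $|\nu|=1$,*
$$|n(x)-\nu|\le2w+\frac6w\,\mathbb E\,b\big(4(w+|Y|)\big).\tag{1}$$

*Proof.* **Construction.** For $j<N$, put $\Omega_j=\{I\le j\}$ and
$$d_j=\operatorname{dist}(\cdot,\Omega_j)-\operatorname{dist}(\cdot,\Omega_j^c).$$
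These functions are 1-Lipschitz and nonincreasing in $j$. Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\tilde d_t=d_1+\sum_{j=1}^{N-2}\sigma(t-j)(d_{j+1}-d_j)-\frac{w^2t}N,\qquad H(x,t)=(K*\tilde d_t)(x).$$
Up to a constant, $\tilde d_t$ is a convex combination of consecutive $d_j$, so it is 1-Lipschitz. Also $\partial_t\tilde d_t\le-w^2/N$. It follows that $H$ is smooth, with
$$|\nabla H|\le1,\qquad\|\nabla^2H\|\le1/w,\qquad|\nabla\partial_tH|\le|\partial_tH|/w.\tag{2}$$
The last inequality uses that $\partial_t\tilde d_t$ has one sign.

The equation $H(x,E(x))=0$ defines a smooth function $E$ on $\mathbb R^D$. Put
$$n(x)=(\nabla H)(x,E(x))=|\partial_tH(x,E(x))|\,\nabla E(x).$$
This field is conformal. Its Jacobian is $\nabla^2H+(\nabla\partial_tH)\,n^\top/|\partial_tH|$, which has norm at most $2/w$.

**Accuracy.** If $b(4w)>w$, then (1) is trivial. Assume otherwise, and put $j=I(x)$. Given $y$, write $\rho=w+|y-x|$, $\beta=b(4\rho)$ and $s=\nu\cdot(y-x)$. We claim that
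$$|d_j(y)-s|\le3\beta.\tag{3}$$

First suppose $\beta\le\rho$. Every $y'\in B(x,4\rho)$ with $\nu\cdot(y'-x)<-\beta$ lies in $\Omega_j$. If $s+\beta\ge0$, this applies to $y-\tau\nu$ for $\tau$ just above $s+\beta$. If $s+\beta<0$, it applies to the open ball $B(y,|s+\beta|)$. Either way $d_j(y)\le s+\beta$. The symmetric argument gives $d_j(y)\ge s-\beta$.

Taking $y=x$ shows that $|d_j(x)|\le w$. So if $\beta>\rho$, then $|d_j(y)-s|\le w+2|y-x|\le3\beta$. This proves (3).

Let $a=w^2+3\,\mathbb E\,b(4(w+|Y|))$. Convolving (3) with $K$ and with $\nabla K$ gives
$$|H(x,j)|\le a,\qquad|\nabla H(x,j)-\nu|\le a/w.$$
Integrating the last inequality of (2) from $j$ to $E(x)$ gives $|n(x)-\nabla H(x,j)|\le|H(x,j)|/w$. Hence $|n(x)-\nu|\le2a/w$, which is (1). ∎

## Appendix D. The Optimal Construction

**Proposition 3 (One cube).** *Let $Q$ be a closed cube of diameter 1 on which $|F|\le1$ and $\operatorname{Lip}(F)\le1$. For $0<w<1/2$, there is a smooth conformal field $G$ with $|G|\le2$ and $\operatorname{Lip}(G)\le5/w$ such that*
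$$\operatorname{vol}\{x\in Q:|G-F|>\varepsilon\}\le Cw/\varepsilon\qquad\text{for all }\varepsilon>0.$$
*Here $C$ depends only on $D$.*

*Proof.* **The ranking.** Start with an ordered finite partition of $Q$ into *level-0 cells* of diameter at most $r_0\le1$. Let $\rho_*(x)$ be the distance from $x$ to the complement of its level-0 cell, and put $\phi_*=e^{-\rho_*/(16w)}$. We require
$$\int_Q\phi_*\le Cw.\tag{4}$$
The single cell $Q$, with $r_0=1$, satisfies this. Appendix E uses a different initial partition.

Put
$$r_k=r_0(D+2)^{-k},\qquad\delta_k=\frac{r_kr_{k+1}}{2\sqrt D}.$$
In each level-$k$ cell $P$, which has diameter at most $r_k$, choose a point $x_P$. Set
$$f_{P,0}=F(x_P),\qquad f_{P,i}=F(x_P)+r_ke_i\quad(1\le i\le D).$$
Then $|f_{P,i}-F(x)|\le2r_k$ for $x\in P$. For a shift $\tau_k$, split $P$ according to the label
$$\Big(\big\lfloor(f_{P,i}\cdot x-\tau_k)/\delta_k\big\rfloor\Big)_{i=0}^D,$$
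and order the pieces lexicographically. Two points $x,y$ in one piece satisfy $r_k|x_i-y_i|<2\delta_k$ for each $i$. So the pieces have diameter at most $r_{k+1}$.

For $x\in P$, define
$$\rho_k(x)=\frac1{2r_k}\min_i\operatorname{dist}(f_{P,i}\cdot x-\tau_k,\ \delta_k\mathbb Z),\qquad\phi_k=e^{-\rho_k/(16w)}.$$
If $\tau_k$ is uniform on $[0,\delta_k]$, the mean of $\phi_k(x)$ is at most $64(D+1)r_kw/\delta_k$. We can therefore choose the shifts successively so that
$$\int_Q\phi_k\le Cw/r_k.\tag{5}$$

Stop at the first level $\bar k$ with $r_{\bar k}\le w^2$. Rank the final cells by their first differing ancestors, and give $\mathbb R^D\setminus Q$ the last rank.

Let $n$ be the field of Lemma 2. Extend $|F|$ from $Q$ by nearest-point projection, mollify at radius $w/2$, and add $w/2$. This gives a smooth 1-Lipschitz function $a$ with $0<a\le2$ and $\big|a-|F|\big|\le w$ on $Q$. Put $G=an$. Then $|G|\le2$ and $\operatorname{Lip}(G)\le5/w$.

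**A pointwise bound.** Fix $x\in Q$ with $F(x)\ne0$, and take $\nu=F(x)/|F(x)|$. A misplaced point $y$ is of one of three kinds.

- It lies outside the level-0 cell of $x$. Then $\rho_*(x)\le|y-x|$.
- It lies in the final cell of $x$. Then $|y-x|\le w^2$.
- It is first separated from $x$ by a vector $f=f_{P,i}$ at some level $k$.

In the third case, $f\cdot(y-x)$ has the sign of $I(y)-I(x)$, and $F(x)\cdot(y-x)$ has the opposite sign. Both therefore have absolute value at most $2r_k|y-x|$. A grid value lies between $f\cdot x$ and $f\cdot y$, so $\rho_k(x)\le|y-x|$.

Together these give
$$|F(x)|\,b(R)\le w^2+R\,\mathbf 1_{\{\rho_*\le R\}}+\sum_{k<\bar k}2r_kR\,\mathbf 1_{\{\rho_k\le R\}}.$$
Take $R=4(w+|Y|)$ and use $\mathbf 1_{\{\rho\le R\}}\le e^{(R-\rho)/(8w)}$. The mean of $(R/w)e^{R/(8w)}$ is finite and depends only on $D$. So (1) gives
$$|G-F|\le C\Big(w+\phi_*^2+\sum_{k<\bar k}r_k\phi_k^2\Big)\quad\text{on }Q.\tag{6}$$
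This also holds where $F=0$, since $|G|\le w$ there.

**The tail.** The claim is trivial when $\varepsilon$ is at most a constant times $w$. For larger $\varepsilon$ and a small constant $c$, the term $w$ and the terms with $r_k\le c\varepsilon$ contribute at most $\varepsilon/2$ to (6). So $|G-F|>\varepsilon$ implies
$$\phi_*+\sum_{k:\,r_k>c\varepsilon}\sqrt{r_k}\,\phi_k\ge c'\sqrt\varepsilon .$$
We may assume $\varepsilon\le3$. By (4) and (5), the left side has integral at most $Cw/\sqrt\varepsilon$. Markov's inequality finishes the proof. ∎

**Proposition 4 (The sharp trade-off).** *Assume (A1) and (A2). For all large $L$, there is a smooth $L$-Lipschitz conformal field $G$ such that, for every $j\ge0$ and $\varepsilon>0$,*
$$\mathbb P_q\{|G-F|>\varepsilon\}\le\frac{C_j}{\varepsilon L(1+\varepsilon)^j}.\tag{7}$$
*If (A3) also holds, then as $L\to\infty$,*
$$\Delta_p(L)=\Theta(1/L)\quad(1<p<\infty),\qquad\Delta_1(L)=\Theta(\log L/L).$$

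*Proof.* Tile $\mathbb R^D$ by cubes $Q$ of diameter 1. By (A1), for some $k\ge1$ the number $A_Q=C(1+\operatorname{dist}(0,Q))^k\ge1$ bounds both $|F|$ and $\operatorname{Lip}(F)$ on $Q$. Put $w_Q=18A_Q/L$.

Only finitely many cubes have $w_Q<1/2$. On each of them, apply Proposition 3 to $F/A_Q$ and multiply the result by $A_Q$. Call this field $m_Q\nabla E_Q$.

Choose a smooth cutoff $0\le\chi_Q\le1$, compactly supported in the interior of $Q$, with $|\nabla\chi_Q|\le2/w_Q$ and $\chi_Q=1$ at distance more than $w_Q$ from $\partial Q$. Choose $\psi_Q\in C_c^\infty(\operatorname{int}Q)$ equal to 1 near the support of $\chi_Q$. Set
$$E=\sum_Q\psi_QE_Q,\qquad m=\sum_Q\chi_Qm_Q,\qquad G=m\nabla E.$$
On each of these cubes, the Jacobian of $G$ has norm at most $9A_Q/w_Q=L/2$. Elsewhere $G=0$.

On every cube, $|G-F|\le3A_Q$ and
$$\operatorname{vol}\{x\in Q:|G-F|>\varepsilon\}\le\frac{CA_Q^2}{\varepsilon L}.$$
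Indeed, the cutoff affects a volume of at most $Cw_Q$, and the bound is trivial if $w_Q\ge1/2$. Multiply by $\sup_Qq$ and sum over the cubes with $3A_Q>\varepsilon$. By (A2), this gives (7).

So far $m$ is only nonnegative. Since $E$ has compact support, adding a small positive constant to $m$ changes $G$ arbitrarily little in $C^1$. We make the change smaller than $1/L$. This preserves (7), which is trivial for $\varepsilon\le2/L$.

Finally, use $\mathbb E_q|G-F|^p=\int_0^\infty p\varepsilon^{p-1}\mathbb P_q\{|G-F|>\varepsilon\}\,d\varepsilon$. The upper bounds follow from (7), with the probability bounded by 1 for $\varepsilon<1/L$. The lower bounds follow by integrating Proposition 1 over $[L^{-1/2},\varepsilon_0]$, since $q$ is bounded below near $z_0$. ∎

## Appendix E. Tracking the Target Flow

**Proposition 5 (Uniform tracking).** *Assume (A1) and (A2). Let $X$ be compact, and let $V\in C^1(\mathbb R^D)$ satisfy $F\cdot\nabla V>0$ on $X$. For large $L$, with constants depending also on $X$ and $V$:*

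*(i) The field $G$ in (7) can be chosen with the following property. If $\dot x=-F(x)$ stays in $X$ on $[0,T]$, and $\dot y=-G(y)$ with $y(0)=x(0)$, then*
$$\max_{t\le T}|y(t)-x(t)|\le C\log L/L .$$

*(ii) If (A3) holds with $z_0\in\operatorname{int}X$, every $L$-Lipschitz conformal field has such a pair of trajectories that separate by at least $c/L$.*

*Proof of (i).* The dilation $F\mapsto F(\lambda\,\cdot)/\lambda$ preserves stiffness and conformality. We may therefore choose the tiling so that $X$ lies in the interior of one cube $Q$. After rescaling time, we are in the setting of Proposition 3 with $w\asymp1/L$.

The cutoffs of Proposition 4 do not affect a fixed neighborhood of $X$. For each $L$, its final perturbation is arbitrarily small. It thus suffices to prove the claim for the field of Proposition 3, with a suitable initial partition.

**The initial partition.** By compactness, there are a compact neighborhood $X'$ of $X$ and constants $R_0,c_1>0$ such that, for all $x\in X'$ and $v\in\{F(x),\nabla V(x)\}$:

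- $B(x,R_0)\subset Q$ and $|v|\ge2c_1$;
- $f\cdot v'>0$ whenever $|v'-v|\le c_1$ and $f$ is within $c_1$ of $F(y)$ or $\nabla V(y)$ for some $y\in B(x,R_0)$.

Put $c_2=c_1^2/2$, $r_0=c_2/8$ and $\delta=r_0^2/(2\sqrt D)$. Let $V_0=V$ and $V_i(x)=V(x)+r_0x_i$. Define the level-0 cells by the labels $(\lfloor(V_i-\tau)/\delta\rfloor)_{i=0}^D$, ordered lexicographically. They have diameter at most $r_0$, and
$$\rho_*(x)\ge\min\Big\{\operatorname{dist}(x,\partial Q),\ c\min_i\operatorname{dist}(V_i(x)-\tau,\delta\mathbb Z)\Big\}.\tag{8}$$
Averaging over $\tau$ gives a shift for which (4) holds. The tail bound and (6) therefore remain valid.

**The model does not stall.** Fix $x$ and $v$ as above, and let $w$ be small. Examining the first differing label shows that
$$I(y+tv')\ge I(y)\quad\text{if }y,\ y+tv'\in B(x,R_0),\ t>0,\ |v'-v|\le c_1.\tag{9}$$
The inequality is strict when $t|v'|>w^2$.

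Put $t_0=R_0/(4|v|)$ and $j^\pm=I(x\pm t_0v)$. By (9), the ball $B(x,c_1t_0)$ lies in $\Omega_{j^+}\setminus\Omega_{j^-}$. Since $|H(x,j)-d_j(x)|\le Cw$, we get $H(x,j^-)>0>H(x,j^+)$. Hence $n(x)$ is a convex combination of vectors $\nabla(K*d_j)(x)$ with $j^-\le j\le j^+$.

For such $j$, we have $x-t_0v\in\Omega_j$ and $x+2t_0v\notin\Omega_j$, so $|d_j(x)|\le R_0/2$. Let $y\in B(x,R_0/8)$. If $d_j(y)\ge0$, a nearest point $y^*\in\overline{\Omega_j}$ lies in $B(x,3R_0/4)$. By (9), the open ball $B(y^*-tv,c_1t)$ lies in $\Omega_j$ for small $t$. Thus
$$d_j(y-tv)\le d_j(y)-c_1t.$$
If $d_j(y)<0$, the same argument for the complement gives $d_j(y+tv)\ge d_j(y)+c_1t$.

So $\partial_vd_j\ge c_1$ almost everywhere on $B(x,R_0/8)$. The mass of $K$ outside $B(0,R_0/8)$ tends to zero with $w$. Therefore $n(x)\cdot v\ge c_1/2$, and $G(x)\cdot v\ge c_2$. By the choice of $r_0$,
$$G\cdot\nabla V_i\ge c_2/2\ \text{ on }X',\qquad G\cdot f_{P,i}\ge c_2/2\ \text{ on }P\cap X'.\tag{10}$$

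**The accumulated error.** Follow $\dot y=-G(y)$ until it leaves $X'$. By (10), this takes time at most $C$, and each $V_i(y)$ decreases at a rate between two positive constants. So the level-0 label changes at most $C$ times, and (8) gives $\int\phi_*(y)\,dt\le Cw$.

Let $N_k$ count the visits to level-$k$ cells. During a visit to $P$ of duration $T'$, each $f_{P,i}\cdot y$ also decreases at a rate between two positive constants. The next label therefore changes at most $(D+1)(1+CT'/\delta_k)$ times. The visit contributes at most $C(1+T'/\delta_k)r_kw$ to $\int\phi_k(y)\,dt$.

Summing the label changes gives
$$N_{k+1}\le(D+2)N_k+C/\delta_k.$$
Since $\delta_{k+1}=\delta_k/(D+2)^2$, it follows that $N_k\le C/\delta_k$. Hence $\int\phi_k(y)\,dt\le Cw/r_k$. There are $O(\log(1/w))$ levels and $\phi_k\le1$, so (6) yields
$$\int|G-F|(y(t))\,dt\le Cw\log(1/w).$$

Also $T\le C$, because $V(x(t))$ decreases at a rate bounded below. Apply Grönwall's inequality with the Lipschitz constant of $F$. It gives $|y-x|\le Cw\log(1/w)$ while $y\in X'$. For small $w$, this bound keeps $y$ in $X'$ throughout $[0,T]$. ∎

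*Proof of (ii).* Proposition 1 gives a point in a fixed small ball about $z_0$ where $e=|G-F|>\varepsilon_0$. Start both flows there and run them for time $t=c_3/L$. Each differs from its linearization in time by at most $CLt^2(1+e)$. Their distance is at least $te-Cc_3t(1+e)$, which exceeds $t\varepsilon_0/2$ for a small constant $c_3$. ∎

## Appendix F. Equilibrium Fields That Are Not Integrable

**Proposition 6 (Gaussian data and mixtures).** *Let the schedule be continuous, nonnegative and not identically zero. Every finite mixture of nondegenerate Gaussians satisfies (A1) and (A2). For data $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, (A3) holds if and only if $\Sigma$ has at least three distinct eigenvalues. For $D\ge3$ and any fixed number of components, (A3) holds for Lebesgue-almost every mixture.*

*Proof.* Given $\gamma$ and the mixture component, $z$ is Gaussian. Its mean is bounded, and its covariance is uniformly bounded and uniformly positive definite. This gives (A2). The conditional target is affine in $z$, with bounded coefficients. The posterior weights have logarithmic gradients of size $O(1+|z|)$. Hence $F$ is smooth with linear growth, and its Jacobian has at most quadratic growth.

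Now let the data be $\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\lambda_i)$. Let $p_\gamma$ be the density of $\mathcal N(0,\Sigma_\gamma)$, where $\Sigma_\gamma=\gamma^2\Sigma+(1-\gamma)^2\mathrm{Id}$. Define
$$\vartheta=z\cdot dz,\qquad\kappa_\gamma=(\Sigma_\gamma^{-1}z)\cdot dz,\qquad W_\gamma=c(\gamma)p_\gamma/\gamma.$$
The two forms are closed, and $dp_\gamma=-p_\gamma\kappa_\gamma$. Gaussian conditioning, as in [1, Example 1], gives
$$q\alpha=\int_0^1W_\gamma\big((1-\gamma)\kappa_\gamma-\vartheta\big)\,d\gamma,\qquad d(q\alpha)=\int_0^1W_\gamma\,\kappa_\gamma\wedge\vartheta\,d\gamma .$$
The integrands are bounded, because $\kappa_\gamma-\vartheta=O(\gamma)$. Multiplying and symmetrizing,
$$q^2\,\alpha\wedge d\alpha=\iint_{\gamma<\gamma'}W_\gamma W_{\gamma'}\,(\gamma'-\gamma)\ \kappa_\gamma\wedge\kappa_{\gamma'}\wedge\vartheta\ d\gamma\,d\gamma'.\tag{11}$$

If $\Sigma$ has at most two distinct eigenvalues, the three forms lie in a space of dimension at most two. Then (11) vanishes.

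Suppose instead that $\lambda_1,\lambda_2,\lambda_3$ are distinct. Put $s=(1-\gamma)^2/\gamma^2$, and define $s'$ likewise. The coefficient of $dz_1\wedge dz_2\wedge dz_3$ in $\kappa_\gamma\wedge\kappa_{\gamma'}\wedge\vartheta$ is
$$\frac{z_1z_2z_3}{(\gamma\gamma')^2}\,\det\Big[\frac1{\lambda_i+s},\ \frac1{\lambda_i+s'},\ 1\Big]_{i=1}^3 .$$
For $s\ne s'$, a nontrivial combination of $1/(\lambda+s)$, $1/(\lambda+s')$ and $1$ has at most two zeros. So the determinant never vanishes on the connected set $0<\gamma<\gamma'<1$, and it has one sign there. Hence (11) is nonzero wherever $z_1z_2z_3\ne0$.

For mixtures, the same coefficient of $\alpha\wedge d\alpha$ at $z=(1,\dots,1)$ is real-analytic in the weights, means and covariances. The parameter space is connected. The coefficient is nonzero when all components equal the Gaussian just considered. Its zero set therefore has measure zero. ∎

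**Proposition 7 (A bound uniform in the dimension).** *Use the truncated schedule $c(\gamma)=4\min\{1,5(1-\gamma)\}$, and let $D=3n$. Let the data be $x=(0,\sqrt{\lambda_2}\,g_2,\sqrt{\lambda_3}\,g_3)$, where $g_2,g_3$ are standard Gaussians in $\mathbb R^n$ and $\lambda_2,\lambda_3$ are uniform on $[1,2]$, all independent. There are absolute constants $c,C,n_0$ such that $\mathbb E_q|F|^2\le CD$ and, for $n\ge n_0$ and $L\ge1$,*
$$\Delta_2(L)\ge cD/L .$$

*Proof.* The bound on $\mathbb E_q|F|^2$ follows from Jensen's inequality.

Put $\lambda_1=0$. Given $(\gamma,\lambda_2,\lambda_3)$, the block $z^{(i)}$ is Gaussian with coordinate variance $s_i^2=\gamma^2\lambda_i+(1-\gamma)^2$. For $0<\gamma<1$, the vector $s=(s_1,s_2,s_3)$ determines these parameters smoothly. It has a continuous positive density on the interior $O$ of its range. Given $s$ and $z$, the mean target in block $i$ is $\mu_i(s)z^{(i)}$, where
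$$\mu_i(s)=\frac{c(\gamma)}\gamma\Big(\frac{s_1}{s_i^2}-1\Big)=c(\gamma)\,\frac{1-\gamma-\gamma\lambda_i}{s_i^2}.$$
These three functions are bounded on $O$.

Write $z^{(i)}=\sqrt n\,r_i\theta_i$ with $|\theta_i|=1$. The directions $\theta$ are independent of $(r,s)$. For fixed $\theta$, the field
$$G_\theta(r)=n^{-1/2}\big(\theta_i\cdot G^{(i)}(z)\big)_{i=1}^3$$
is conformal and $L$-Lipschitz in $r$. The corresponding restriction of $F$ is $f_n(r)=(r_i\,\mathbb E[\mu_i(s)\mid r])_{i=1}^3$. Thus
$$\mathbb E_q|G-F|^2\ge n\,\mathbb E_\theta\mathbb E_r|G_\theta(r)-f_n(r)|^2.\tag{12}$$

The vector $\log r$ equals $\log s$ plus independent noise, whose three coordinates are independent copies of $\frac12\log(\chi_n^2/n)$. The noise densities form an approximate identity and tend to zero uniformly outside each neighborhood of the origin. So, locally uniformly on $O$, the density of $r$ converges to that of $s$, and $f_n$ converges to $f(r)=(r_i\mu_i(r))_{i=1}^3$.

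Where $r_1>1/5$, the schedule equals 4, and
$$f\cdot dr=\frac4{1-r_1}\,\beta,\qquad\beta=r_1\,d\log(r_1r_2r_3)-\tfrac12\,d|r|^2 .$$
A direct computation gives
$$\beta\wedge d\beta=\Big(\frac{r_2}{r_3}-\frac{r_3}{r_2}\Big)\,dr_1\wedge dr_2\wedge dr_3 .$$

Choose a ball $U$ with closure in $O$ on which $r_1>1/5$ and $r_2\ne r_3$. Apply Proposition 1 to $f$ at $\varepsilon=\varepsilon_0$, with the Lipschitz bound $\max\{L,\varepsilon_0^{-2}\}$. For every $\theta$, we get $|G_\theta-f|>\varepsilon_0$ on a subset of $U$ of volume at least $c/L$.

For $n\ge n_0$, we have $|f_n-f|\le\varepsilon_0/2$ on $U$, and the density of $r$ is bounded below there by an absolute constant. The right side of (12) is therefore at least $cn/L$. ∎
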